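# Training of Fourier Neural Operators at Any Width via an Exact Effective Field Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier Neural Operators (FNOs) are run with few channels and many modes, yet their effective field theory is an expansion around infinitely many channels at initialization. We prove that the number of modes can take the place of the width. For stationary broadband data on a periodic grid of $V$ points, we derive a closed theory for a smooth FNO of any fixed width and depth, after any fixed number of training steps on all layers. The theory couples a stationary field driven by Gaussian noise to one finite-dimensional problem per frequency. It gives the training loss, the test loss, band-averaged spectra and the statistics of the learned weights with error $V^{-1/2+\varepsilon}$, and the exponent $1/2$ is optimal. The main step shows that pointwise and mode-wise operators are asymptotically free over the convolution operators, even when training has made them dependent. We obtain three consequences. At initialization, the Gaussian kernel recursion holds even at width one. After training, the test risk depends on the spectral weights only through their law at each separate frequency. Finally, learning curves converge as the number of modes grows at fixed width.

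## 1 Introduction

### 1.1 Fourier Neural Operator

An FNO (Li et al., 2021) alternates a pointwise nonlinearity with a learned matrix multiplication at each retained Fourier mode. A typical model has a few dozen channels, so its size comes largely from its modes. Koshizuka et al. (2024) developed a mean-field theory of wide FNOs at initialization. Kim (2025) introduced an effective field theory (EFT) in which kernels are functions of frequency and the activation moves energy between modes by convolution. That theory also assumes large width, and it leaves open how the ensemble evolves under training. Li, Yoo and Yang (2025) studied how hyperparameters should scale with the number of modes. We ask for a closed, frequency-resolved description of a trained FNO whose width is not large.

### 1.2 Effective Field Theory for Neural Networks

The usual EFT expands in the inverse width (Dyer and Gur-Ari, 2020; Roberts et al., 2022; Hanin, 2024). Tensor programs and dynamical mean-field theory also send the width to infinity (Yang and Hu, 2021; Bordelon and Pehlevan, 2023; Agazzi et al., 2026). Training at finite width has been solved when the data form a large matrix with independent entries (Celentano et al., 2021; Han and Imaizumi, 2025). All of these theories rely on large dense random matrices. In a narrow FNO, sites and modes are mixed by the Fourier transform, which is deterministic.

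The closest mathematical results show that iterative algorithms on various structured or deterministic matrices behave as they would on a rotationally invariant random matrix (Dudeja et al., 2023; Wang et al., 2024; Gorini et al., 2026). That answer does not hold for FNOs. A random rotation spreads the nonlinear part of an activation evenly over the modes, whereas the Fourier transform produces convolution powers of the spectrum. A different limiting theory is needed.

### 1.3 Contributions

We construct this theory and prove it correct at the optimal exponent (Theorem 1). It allows order-one changes of all weights and repeated use of the training data, and it needs no non-degeneracy assumption. The numbers of parameters and of scalar training values are both proportional to $V$, so it describes overfitting as well as feature learning. We then apply it to initialization (Theorem 2), to generalization (Theorem 3) and to the infinite-volume limit (Theorem 4).

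Several ideas are borrowed. Writing training as a program follows Yang and Hu (2021). Subtracting a mean Jacobian goes back to Bussgang (1952) and underlies orthogonal approximate message passing (Ma and Ping, 2017; Rangan et al., 2019). Our Gaussian interpolation is of the type used by Chatterjee (2009) and Nourdin et al. (2014). For *independent* matrices, freeness produced by the Fourier transform was studied by Tulino et al. (2010) and Anderson and Farrell (2014), and freeness over a diagonal algebra by Au et al. (2021). The new ingredient is a freeness estimate that replaces independence by translation symmetry and concentration (Lemmas 2 and 3).

## 2 Preliminaries

### 2.1 Fields and Gaussian Calculus

Fix $d$. Let $\Lambda=(\mathbb Z/N\mathbb Z)^d$ and $V=N^d\to\infty$. A *field* is a vector $x\in\mathbb R^\Lambda$, with Fourier coefficients

$$\hat x(f)=V^{-1/2}\sum_{a\in\Lambda}x(a)e^{-2\pi i f\cdot a},\qquad f\in(N^{-1}\mathbb Z/\mathbb Z)^d .$$

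At most $2^d$ frequencies are *self-conjugate*, meaning $f=-f$. The set $\mathbb F$ contains one member of every other pair $\{f,-f\}$, namely the one whose first coordinate outside $\{0,\frac12\}$ lies in $(0,\frac12)$. A *filter* $m$ is a deterministic linear map on fields that commutes with translations, and $m(f)$ is its symbol. The *spectrum* of a stationary field is $\operatorname{Var}\hat x(f)$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator norms.

We write $h\prec r_N$ if $\|h\|_{L^p}=O(V^\varepsilon r_N)$ for all $p<\infty$ and $\varepsilon>0$. Such bounds can be added and multiplied, and uniform bounds pass to maxima over $V^{O(1)}$ indices. A filter is *bounded* if $\|m\|\prec1$. A smooth function $\phi$ on a fixed Euclidean space, possibly depending on $N$ and $f$, is *tame* if for each $k\ge0$ there is $A_k$ such that, uniformly in $f$,

$$\sup_v\,(1+|v|)^{-A_k}|\nabla^k\phi(v)|\prec1 .$$

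Products, compositions and derivatives of tame functions are tame.

We use two standard facts (Pisier, 1986; Chatterjee, 2009).

**Proposition 1 (Gaussian calculus)** Let $\xi,\xi^*$ be independent standard Gaussian vectors and $\xi^\lambda=\lambda\xi+\sqrt{1-\lambda^2}\,\xi^*$. For smooth $h,k$ with polynomially bounded derivatives and $1\le p<\infty$,

$$\|h-\mathbb Eh\|_{L^p}\le C_p\big\||\nabla h|\big\|_{L^p},\qquad \operatorname{Cov}(h,k)=\int_0^1\mathbb E[\nabla h(\xi)\cdot\nabla k(\xi^\lambda)]\,d\lambda ,$$

where $C_p$ does not depend on the dimension.

### 2.2 Neural Operator

**Definition 1** An FNO of width $n$ and depth $L$ is given by $\mathcal Z^{(1)}=W^{(1)}u+\beta^{(1)}$, $\mathfrak S^{(l)}=\sigma(\mathcal Z^{(l)})$ and

$$\mathcal Z^{(l+1)}=(\mathcal R^{(l+1)}+W^{(l+1)})\mathfrak S^{(l)}+\beta^{(l+1)}+\tilde\gamma\mathcal Z^{(l)},\qquad \mathcal Y=W^{\rm out}\mathcal Z^{(L)}. \tag{1}$$

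The matrices $W$ and biases $\beta$ act pointwise. The operator $\mathcal R^{(l)}$ multiplies mode $f$ by $R^{(l)}(f)=\overline{R^{(l)}(-f)}\in\mathbb C^{n\times n}$. These matrices vanish outside a retained band, which excludes the nonzero self-conjugate frequencies.

We write $R(f)$ for the weights of all layers at $f\in\mathbb F$. The finitely many remaining parameters, namely $W$, $\beta$ and $R(0)$, form the vector $w$. The loss $\mathcal L_k$ at step $k$ is the average of $V^{-1}\sum_a\ell(\mathcal Y(a),y(a))$ over a prescribed batch of samples $(u,y)$.

**Modeling assumptions and scope.**

**(A1) Fixed architecture.** The width $n\ge1$, the depth, the gain $\tilde\gamma$, and the numbers of samples and of training steps are fixed. The functions $\sigma$ and $\ell$ are tame.

**(A2) Independent modes.** The initial weights $R_0(f)$, $f\in\mathbb F$, are tame functions of independent standard Gaussian vectors. The initial value $w_0$ is fixed. If it is random, we condition on it.

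**(A3) Stationary broadband data.** The samples are independent and identically distributed. Each is computed, by a fixed number of bounded filters and pointwise tame maps, from a fixed number of independent Gaussian fields. The coefficients of these fields on $\mathbb F$ are independent centered circular Gaussians with variances uniformly $\prec1$, and their self-conjugate coefficients vanish.

**(A4) Mode-wise optimizer.** For tame maps $\mathcal U_k$ and $\mathcal U_{k,f}$,

$$w_{k+1}=\mathcal U_k\big(w_0,(\nabla_w\mathcal L_j)_{j\le k}\big),\qquad R_{k+1}(f)=\mathcal U_{k,f}\big(R_0(f),(V\nabla_{R(f)}\mathcal L_j)_{j\le k}\big).$$

The factor $V$ makes the spectral gradients of order one.

**Covered settings.** These assumptions include tanh and GELU, sharp truncation, and Gaussian or uniform initialization with any bounded variance profile. They include stochastic gradient descent, momentum, weight decay, and Adam with its regularizer inside the square root. Targets may come from a pseudo-spectral Burgers or Navier–Stokes solver run for a fixed number of time steps.

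**Outside the present scope.** We do not treat ReLU or a number of steps that grows with $V$, and we do not track the constants. Our limit describes a domain that contains many correlation lengths. It does not describe the refinement of one fixed smooth input. Some restriction of this kind is necessary: a narrow random layer maps a single cosine to a cosine whose energy does not concentrate.

## 3 Effective Field Theory for Trained Neural Operators

### 3.1 Programs and Observables

Let $\xi_f=(\xi_f',\xi_f'')\in\mathbb R^q\times\mathbb C^q\cong\mathbb R^{3q}$, for $f\in\mathbb F$, be independent standard Gaussian vectors, with $q$ fixed.

**Definition 2** A *Fourier program* is a sequence of fields $x^1,\dots,x^T$, with $T$ fixed, in which each step has one of two types.

A *site step*, written $t\in\mathsf S$, applies a tame function pointwise after bounded filters:

$$x^t=\phi_t(m_{t1}x^1,\dots,m_{t,t-1}x^{t-1}). \tag{2}$$

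A *mode step*, written $t\in\mathsf M$, sets the self-conjugate coefficients to zero and puts

$$\hat x^t(f)=\psi_{t,f}\big(\xi_f,\hat x^1(f),\dots,\hat x^{t-1}(f)\big),\qquad f\in\mathbb F. \tag{3}$$

Here $\psi_{t,f}$ is tame and satisfies $\psi_{t,f}(\xi',e^{i\alpha}\xi'',e^{i\alpha}v)=e^{i\alpha}\psi_{t,f}(\xi',\xi'',v)$ for all real $\alpha$.

An *observable* is a quantity of either form

$$O=\frac1V\sum_{a}x^t(a),\qquad\text{or}\qquad O=\frac1V\sum_{f\in\mathbb F}o_f\big(\xi_f,\hat x^1(f),\dots,\hat x^T(f)\big), \tag{4}$$

where $o_f$ is real, tame and invariant under the same phase rotations.

**Proposition 2** Under (A1)–(A4), training an FNO and evaluating it on further samples is a Fourier program. The following are observables: the training and test losses, the entries of $w_k$, the energy of any layer in any prescribed set of modes, and $V^{-1}\sum_{f\in\mathbb F} o_f(R_k(f))$ for tame $o_f$.

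The verification is in Appendix A.

### 3.2 Running of Couplings

The effective theory represents each $x^t$ twice. In the *spatial picture* it is a stationary field $X^t$. In the *spectral picture* it is a family of complex random variables $\tilde X^t(f)$, independent across $f\in\mathbb F$. The two pictures live on separate probability spaces and exchange only deterministic coefficients.

Let $\mathsf O(t)$ be the set of steps before $t$ whose type is opposite to that of $t$. In both pictures we impose

$$X^t=G^t+\sum_{s\in\mathsf O(t)}b_{ts}G^s,\qquad \tilde X^t(f)=\tilde G^t(f)+\sum_{s\in\mathsf O(t)}b_{ts}(f)\tilde G^s(f). \tag{5}$$

We call $G^t$ and $\tilde G^t$ the *innovations*, and the filters $b_{ts}$ the *couplings*. Each innovation is computed in one picture and replaced by a Gaussian in the other:

| | Spatial picture | Spectral picture |
|---|---|---|
| Site step | computed | Gaussian |
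| Mode step | Gaussian | computed |

**Definition 3** Proceed through $t=1,\dots,T$.

*Site step.* Define $X^t$ by applying (2) to the earlier $X^s$. By (5) and the earlier site steps, it is an explicit function of the Gaussian fields $G^s$, $s\in\mathsf O(t)$. Put

$$b_{ts}=\mathbb E\,\frac{\partial X^t}{\partial G^s}\quad(s\in\mathsf O(t)),\qquad \mathcal K^{ts}(f)=\mathbb E\big[\hat G^t(f)\overline{\hat G^s(f)}\big]\quad(s\in\mathsf S,\ s\le t), \tag{6}$$

where $G^t$ is defined by (5). The mean Jacobian is a filter by stationarity. In the spectral picture, choose $\tilde G^t(f)$ so that $(\tilde G^s(f))_{s\in\mathsf S,s\le t}$ is centered circular Gaussian with covariance $\mathcal K(f)$, independent of $\xi_f$. Define $\tilde X^t(f)$ by (5).

*Mode step.* Define $\tilde X^t(f)$ by applying (3) to the earlier $\tilde X^s(f)$. It is an explicit function of $\xi_f$ and the Gaussians $\tilde G^s(f)$, $s\in\mathsf O(t)$. Put

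$$b_{ts}(f)=\mathbb E\,\frac{\partial\tilde X^t(f)}{\partial\tilde G^s(f)}\quad(s\in\mathsf O(t)),\qquad \mathcal K^{ts}(f)=\mathbb E\big[\tilde G^t(f)\overline{\tilde G^s(f)}\big]\quad(s\in\mathsf M,\ s\le t), \tag{7}$$

where $\tilde G^t(f)$ is defined by (5). The mean Jacobian is a real $2\times2$ matrix commuting with rotations, hence a complex number. In the spatial picture, choose $G^t$ so that $(G^s)_{s\in\mathsf M,s\le t}$ is centered, jointly stationary and Gaussian with cross-spectra $\mathcal K$. Define $X^t$ by (5).

All symbols $b$ and $\mathcal K$ are extended from $\mathbb F$ by conjugation and set to zero at self-conjugate frequencies.

The covariances are nested Gram matrices, so the required Gaussians exist. No covariance is inverted. The *effective value* $\bar O$ of an observable in (4) is, respectively,

$$\mathbb EX^t(0)\qquad\text{or}\qquad \frac1V\sum_{f\in\mathbb F}\mathbb E\,o_f\big(\xi_f,\tilde X^1(f),\dots,\tilde X^T(f)\big).$$

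Our main result is proved in Appendices B and C.

**Theorem 1** Every observable of a Fourier program satisfies

$$O-\bar O\prec V^{-1/2}.$$

In particular, under (A1)–(A4) and at every width $n\ge1$, each quantity in Proposition 2 is within $V^{-1/2+\varepsilon}$ of its effective value with probability $1-O(V^{-A})$, for all $\varepsilon,A>0$.

The exponent cannot be improved, since the mean square of white noise already fluctuates at order $V^{-1/2}$.

For an FNO, the spatial picture replaces each forward or backward Fourier multiplication by a Gaussian field plus deterministic convolutions of earlier fields. The spectral picture trains each $R(f)$, with the original optimizer, on a separate finite-dimensional problem.

## 4 Results: Three Consequences

### 4.1 Networks at Initialization

Write $(K*K')(f)=V^{-1}\sum_{f'}K(f')K'(f-f')$. The recursion can be solved explicitly before training (Appendix D).

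**Theorem 2** Let $u$ be a Gaussian field as in (A3), and let $W^{(l)}$, $\beta^{(l)}$ and $R^{(l)}(0)$ vanish for $l\ge2$. Let the entries of $R^{(l)}(f)$ be independent centered circular Gaussians of variance $C_R(f)/n$, with $C_R$ bounded. Then all pre-activations are jointly Gaussian in the spatial picture. With $h_{j,k}^{(l)}=\mathbb E\,\sigma^{(k)}(\mathcal Z^{(l)}_j(0))$, the spectrum of channel $i$ satisfies, on $\mathbb F$,

$$\mathcal K_i^{(l+1)}=\tilde\gamma^2\mathcal K_i^{(l)}+\frac{C_R}{n}\sum_{j=1}^n\sum_{k\ge1}\frac{(h^{(l)}_{j,k})^2}{k!}(\mathcal K_j^{(l)})^{*k}.$$

If the input is perturbed in the direction of an independent Gaussian field as in (A3), the spectrum of the first-order perturbation satisfies

$$\dot{\mathcal K}_i^{(l+1)}=\tilde\gamma^2\dot{\mathcal K}_i^{(l)}+\frac{C_R}{n}\sum_{j=1}^n\sum_{k\ge0}\frac{(h^{(l)}_{j,k+1})^2}{k!}(\mathcal K_j^{(l)})^{*k}*\dot{\mathcal K}_j^{(l)} .$$

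When $\tilde\gamma=0$ and $l\ge2$, the channels are identically distributed and $n$ drops out. The convolution structure is the mechanism identified by Kim (2025), whose $k$-th term carries a factor $n^{-(k-1)}$. In our regime that factor appears if the spectrum is summed over channels. At fixed variance per channel, frequency transfer does not weaken with width.

### 4.2 Trained Networks

A small example shows how the theory distinguishes training data from test data. Let $u$ be Gaussian and let $y$ be computed from $u$, with spectra $\mathcal K_u$ and $\mathcal K_y$. Equation (5) reads $y=bu+y^\perp$, with $b=\mathbb E[\partial y/\partial u]$. One gradient step from zero, for a linear layer with squared loss on $P$ samples, gives

$$R(f)=\frac\eta P\sum_{j=1}^P\hat y_j(f)\overline{\hat u_j(f)}.$$

Apply (7), reading spectra as filters. On a fresh input, $\mathcal Ru$ becomes $\eta\mathcal K_ubu$ plus independent Gaussian noise of spectrum $\eta^2\mathcal K_u^2\mathcal K_y/P$. On the training input $u_1$, it becomes a Gaussian field plus $(\eta/P)\mathcal K_u\,y_1^\perp$. The last term is a filtered copy of the nonlinear part of that sample's own label.

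In a deep network, training makes the weights at different frequencies dependent. The next result shows that this dependence has no effect on the risk $\mathcal E(w,R)$, the expected loss on a fresh sample (Appendix E).

**Theorem 3** Assume (A1)–(A4). Let $\bar w$ be the effective value of $w_k$, and let $\nu_f$ be the law of $R_k(f)$ in the spectral picture. Draw $R^{\rm ind}(f)\sim\nu_f$ independently for $f\in\mathbb F$. Then

$$\mathcal E(w_k,R_k)-\mathbb E\,\mathcal E(\bar w,R^{\rm ind})\prec V^{-1/2}.$$

The same bound holds if, on any deterministic subset of $\mathbb F$, the weights $R_k(f)$ are replaced by those of a second run with the same $w_0$ but independent data and independent spectral initialization.

Thus two such networks can be spliced frequency by frequency without changing the risk to leading order.

### 4.3 The Infinite-Volume Limit

Theorem 1 needs no regularity in $f$. With mild regularity, its predictions converge (Appendix F). A *profile* is a fixed function on $(\mathbb R/\mathbb Z)^d$ that is a finite sum of Hölder functions multiplied by indicators of boxes or balls. Single points count as boxes.

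**Theorem 4** Suppose the symbols of the filters in a Fourier program are profiles. Suppose that $\psi_{t,f}=\psi_t(\mu(f),\cdot)$ and $o_f=o(\mu(f),\cdot)$ for a vector $\mu$ of profiles, and that $\phi_t,\psi_t,o$ are tame and independent of $N$. Then there are a number $O_\infty$ and $c>0$ such that

$$O-O_\infty\prec V^{-c}.$$

For an FNO with fixed profiles and hyperparameters, the training and test losses at each step therefore have deterministic limits at fixed width.

## 5 Conclusion

An FNO on broadband data has an asymptotically exact effective theory at every width, through any fixed number of training steps. The averaging usually supplied by many channels is supplied by many modes. The theory retains the convolution structure responsible for frequency transfer, and it determines both the training loss and the test risk. Long training horizons, non-smooth activations, and data that combine a broadband part with a few dominant modes remain open.

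## A Training as a Fourier Program

Treat each channel of each sample as a separate field. The Gaussian fields of (A3) are mode steps using $\xi''$, and the data follow from them by site steps. The initial spectral weights use $\xi'$. The spatial mean is the filter with symbol $\mathbf 1_{\{f=0\}}$, so the entries of $w_k$ can be stored as constant fields.

For sample $j$, put $\delta_j^{(l)}=V\,\partial\mathcal L_k/\partial\mathcal Z_j^{(l)}$. The field $\delta_j^{(L)}$ is given by site steps, and

$$\delta_j^{(l)}=\sigma'(\mathcal Z_j^{(l)})\odot(\mathcal R^{(l+1)}+W^{(l+1)})^{\top}\delta_j^{(l+1)}+\tilde\gamma\delta_j^{(l+1)},$$

where $\mathcal R^\top$ has symbol $R(f)^*$. The entries of $\nabla_w\mathcal L_k$ are sums of spatial means of products and of products of spatial means. Hence the update of $w$ consists of site steps.

Combining the derivatives in the real and imaginary parts, Parseval's identity gives

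$$V\nabla_{R^{(l+1)}(f)}\mathcal L_k=2\sum_j\hat\delta_j^{(l+1)}(f)\,\hat{\mathfrak S}_j^{(l)}(f)^* .$$

This is unchanged by a common phase rotation. By induction, $R_k(f)$ is a tame, phase-invariant function of $\xi_f'$ and of earlier coefficients at $f$. Multiplication by $R_k(f)$ or $R_k(f)^*$ is therefore a mode step. The quantities in Proposition 2 have the form (4) after finitely many further site steps. ∎

## B Delocalization and Freeness

We freely enlarge a program by a bounded number of steps and of independent noise coordinates. Filters and tame functions may depend arbitrarily on $N$. Our estimates are therefore uniform in auxiliary parameters, such as a site, a frequency, an interpolation time or a filter of norm at most one. To see this, apply them to a worst-case sequence of choices.

Let $\Pi_f$ be the orthogonal projection onto real fields with frequencies $\pm f$. In this appendix $f$ ranges over $\mathbb F$ and the self-conjugate frequencies, so $\sum_f\Pi_f=I$. Each $\Pi_f$ has rank at most two, and $|\Pi_fe_a|\le\sqrt{2/V}$ for every coordinate vector $e_a$.

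A *site operator* is multiplication by a field of the program. A *mode operator* annihilates the self-conjugate modes and acts on the coefficient at $f\in\mathbb F$ by a real $2\times2$ matrix $D_f(\xi_f,\hat x^1(f),\dots,\hat x^T(f))$. We require $D_f$ to be tame, and to be conjugated by the rotation $e^{i\alpha}$ when its arguments are rotated as in Definition 2. The partial Jacobians of a mode step with respect to earlier fields have this form.

A *word* is a product of boundedly many site operators, mode operators and bounded filters. The transpose of a word is a word.

The substitution $\xi''_f\mapsto e^{-2\pi if\cdot a}\xi''_f$ preserves the law of $\xi$. It translates every field by $a$ and conjugates every word by that translation. Consequently all fields are jointly stationary, and **the expectation of a word is a filter**.

**Lemma 1** Every field $x$ of a program satisfies

$$\|\partial x/\partial\xi\|\prec1,\qquad\max_a|x(a)|\prec1,\qquad\max_{f\ne0}|\hat x(f)|\prec1 .$$

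Every word has norm $\prec1$, and every observable satisfies $O-\mathbb EO\prec V^{-1/2}$.

*Proof.* Suppose the three bounds hold before step $t$. For a bounded filter $m$ and $s<t$, the variable $(mx^s)(a)$ has mean $m(0)\mathbb Ex^s(0)\prec1$ and gradient $\prec1$. It is therefore $\prec1$ by Proposition 1. Thus the arguments of $\phi_t$ or $\psi_{t,f}$ are uniformly $\prec1$, and so are the values and derivatives of these functions.

These derivatives act diagonally in sites or block diagonally in modes, so the chain rule gives the first bound. The mean of $x^t(a)$ is $\prec1$ after a site step and zero after a mode step. Stationarity gives $\mathbb E\hat x^t(f)=0$ for $f\ne0$. Proposition 1 now gives the other two bounds, and the bound on words follows.

Finally, an observable has gradient $\prec V^{-1/2}$, and Proposition 1 applies again. ∎

**Lemma 2 (Delocalization)** Let $U$ be a word.

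(a) $|\Pi_fUe_a|\prec V^{-1/2}$ for all $f$ and $a$.

(b) $\|\Pi_fU\Pi_{f'}\|\prec V^{-1/2}$ for $f\ne f'$.

(c) If every mode operator $D$ in $U$ satisfies $D\Pi_f=0$, then $\|\Pi_f(U-\mathbb EU)\Pi_f\|\prec V^{-1/2}$.

*Proof.* Let $v,v'$ be deterministic unit vectors, with $v$ in the range of $\Pi_f$. The gradient of $v^\top Uv'$ has one term for each factorization $U=U_1DU_2$ with $D$ a site or mode operator. Put $p=U_1^\top v$ and $p'=U_2v'$, so that $|p|,|p'|\prec1$. By Lemma 1, up to a factor $\prec1$, the norm of this term is at most

$$\Big(\sum_{a'}p(a')^2p'(a')^2\Big)^{1/2}\qquad\text{or}\qquad\Big(\sum_{f''}|\Pi_{f''}p|^2|\Pi_{f''}p'|^2\Big)^{1/2}, \tag{8}$$

for a site or a mode operator respectively. We prove (a), and then (b), by induction on the length of $U$. Both hold for the empty word.

For (a), take $v'=e_a$. Since $\mathbb EU$ is a bounded filter, the mean of $v^\top Ue_a$ is $\prec V^{-1/2}$. The induction hypothesis for $U_1$ gives $\max_{a'}|p(a')|\prec V^{-1/2}$. For $U_2$ it gives $\max_{f''}|\Pi_{f''}p'|\prec V^{-1/2}$. Both expressions in (8) are therefore $\prec V^{-1/2}$, and Proposition 1 proves (a).

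For (b), take $v'$ in the range of $\Pi_{f'}$. The mean is zero because $\mathbb EU$ is a filter. The first expression in (8) is $\prec V^{-1/2}$ by (a). In the second, the induction hypothesis gives $|\Pi_{f''}p|\prec V^{-1/2}$ for $f''\neq f$, and $|\Pi_fp'|\prec V^{-1/2}$ for the remaining term. Proposition 1 proves (b).

For (c), take $v'$ in the range of $\Pi_f$. The term $f''=f$ is now absent from the second expression in (8). Parts (a) and (b) bound the gradient by $V^{-1/2}$ in the sense of $\prec$, and Proposition 1 concludes. ∎

A *letter of type* $\mathsf S$ is a sum of boundedly many words in site operators and filters. A *letter of type* $\mathsf M$ is defined in the same way with mode operators, and it commutes with every $\Pi_f$. A letter is *centered* if its expectation is zero. A *reduced product* is a nonempty product of boundedly many centered letters of alternating types. Multiplying it by a bounded filter gives a reduced product of the same length.

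Put $\tau(U)=V^{-1}\mathbb E\operatorname{tr}U$. For a filter $m$, let $\|m\|_1$ be the average of the modulus of its symbol over all $V$ frequencies. Then

$$\|m\|_1=\sup_{c\text{ filter},\,\|c\|\le1}\tau(cm),\qquad |\tau(mU)|\le\|m\|_1\,\mathbb E\|U\| . \tag{9}$$

**Lemma 3 (Freeness)** Every reduced product $U$ satisfies $\tau(U)\prec V^{-1/2}$ and $\|\mathbb EU\|_1\prec V^{-1/2}$.

*Proof.* By (9), the first assertion for all products of a given length implies the second. We induct on the length $k$. The case $k=1$ is trivial.

If $k\ge3$ is odd, the first and last letters have the same type. Merge them by cyclicity of the trace, and split the result into its expectation and a centered letter. This gives reduced products of lengths $k-2$ and $k-1$.

If $k=2j$, cyclicity lets us write $U=D_1B_j$, where

$$B_i=A_1D_2A_2\cdots D_iA_i ,$$

the $A_r$ have type $\mathsf S$, and the $D_r$ have type $\mathsf M$. Let $B_i^f$ be obtained by replacing each $D_r$ with $(I-\Pi_f)D_r$, and put $Y_i(f)=\Pi_fB_i^f\Pi_f$. Insert $I=\Pi_f+(I-\Pi_f)$ before each $D_r$ in $B_i$, and group terms by the first occurrence of $\Pi_f$. This gives

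$$\Pi_fB_i\Pi_f=Y_i(f)+\sum_{r<i}Y_r(f)\,D_{r+1}A_{r+1}\cdots D_iA_i\Pi_f . \tag{10}$$

We claim that $V^{-1}\sum_f\|Y_i(f)\|\prec V^{-1/2}$ for $i\le j$. Suppose this holds for all $r<i$. The reduced product $B_i$ is shorter than $U$, so $\|\mathbb EB_i\|_1\prec V^{-1/2}$. Taking expectations in (10) then gives

$$V^{-1}\sum_f\|\mathbb EY_i(f)\|\prec V^{-1/2}.$$

Lemma 2(c) gives $\|Y_i(f)-\mathbb EY_i(f)\|\prec V^{-1/2}$ uniformly in $f$, which proves the claim.

By (10), $V^{-1}\sum_f\|\Pi_fB_j\Pi_f\|\prec V^{-1/2}$. Since $\operatorname{tr}(D_1B_j)=\sum_f\operatorname{tr}(D_1\Pi_fB_j\Pi_f)$, the lemma follows. ∎

**Lemma 4** Let $U$ be an alternating product of letters that begins and ends with the same type, and in which at most one letter is not centered. If $H$ is a letter of the other type, then

$$\tau\big(U(H-\mathbb EH)\big)\prec V^{-1/2}.$$

*Proof.* Call the outer type $\kappa$. We show by induction on the length that $U$ is a sum of a filter and of reduced products that begin or end with type $\kappa$.

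Split the exceptional letter into a centered letter and a filter. The centered part gives a product of the required form. For the filter part there are three cases.

- If $U$ has length one, it is a filter.
- If the exceptional letter is at an end of a longer product, we obtain a reduced product whose other end has type $\kappa$.
- Otherwise, merge the filter with its two neighbors into one letter and apply the induction hypothesis.

A filter contributes zero to $\tau(U(H-\mathbb EH))$. Each other term becomes a reduced product when $H-\mathbb EH$ is attached at an end of type $\kappa$. Lemma 3 applies. ∎

Call a letter $A$ *nearly centered* if $\|\mathbb EA\|_1\prec V^{-1/2}$. By (9), centering such letters one at a time changes $\tau$ by $\prec V^{-1/2}$. Lemmas 3 and 4 therefore also hold with nearly centered letters.

## C Proofs for Theorem 1

**Step 1: the coefficients are bounded.** By induction, $b_{ts}(f)$ and $\mathcal K^{ts}(f)$ are uniformly $\prec1$. At a site step, the spatial picture constructed so far is itself a program, and $\partial X^t/\partial G^s$ is a sum of words. Lemma 1 gives the claim. At a mode step, (7) consists of expectations of tame functions of Gaussians with covariance $\prec1$.

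**Step 2: a change of variables.** In the true program, define

$$g^t=x^t-\sum_{s\in\mathsf O(t)}b_{ts}g^s .$$

The pair $(x,g)$ satisfies (2) and (5), which are the algebraic relations of the spatial picture. At each $f\in\mathbb F$ it also satisfies (3) and (5), which are those of the spectral picture. Hence

$$g^t=\Phi_t\big((g^s)_{s\in\mathsf O(t)}\big)\quad(t\in\mathsf S),\qquad \hat g^t(f)=\Psi_{t,f}\big(\xi_f,(\hat g^s(f))_{s\in\mathsf O(t)}\big)\quad(t\in\mathsf M), \tag{11}$$

with the same maps that express the computed innovations through the Gaussian ones in Definition 3. The map $\Phi_t$ consists of site steps, and $\Psi_t$ is a mode step. In particular, $\mathbb Eg^t=0$ for $t\in\mathsf M$.

Introduce Gaussian fields $\Gamma^t$, independent of $\xi$. For $t\in\mathsf M$ they are jointly distributed as the $G^t$. For $t\in\mathsf S$ their coefficients on $\mathbb F$ are jointly distributed as the $\tilde G^t(f)$, and their self-conjugate coefficients vanish. Within either type, $\mathbb E[\Gamma^s(\Gamma^r)^\top]$ is the filter $\mathcal K^{sr}$. Let $\zeta$ be a further independent white noise with its self-conjugate modes removed. All of these are fields of an enlarged program.

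We use two classes of functionals.

- A *site functional of level $t$* is the spatial mean of a field computed by boundedly many site steps from $\zeta$ and the $g^s$ with $s\in\mathsf M$, $s\le t$.
- A *mode functional of level $t$* has the second form in (4), with arguments $\xi_f$ and the $\hat g^s(f)$ with $s\in\mathsf S$, $s\le t$.

We prove by induction on $t$ that every functional $F$ of level $t$ satisfies

$$\mathbb EF(g)-\mathbb EF(\Gamma)\prec V^{-1/2}. \tag{12}$$

Every observable equals $F(g)$ for a functional of level $T$ with $\mathbb EF(\Gamma)=\bar O$. Thus (12) and Lemma 1 imply the theorem. At level zero there is nothing to prove. Assume (12) at level $t-1$.

**Step 3: the Jacobians are nearly centered.** For $s\le t$ and $r\in\mathsf O(s)$, let $A_{sr}$ be the partial Jacobian with respect to $g^r$ of the map in (11) that defines $g^s$. It is a letter of the same type as $s$. Let $c$ be a filter with $\|c\|\le1$.

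If $s\in\mathsf M$, then $V^{-1}\operatorname{tr}(cA_{sr})$ is a mode functional of level $t-1$. Its expectation at $\Gamma$ is zero by (7).

If $s\in\mathsf S$, then $V^{-1}\zeta^\top cA_{sr}\zeta$ is a site functional of level $t-1$. Its expectation at $\Gamma$ is zero by (6). Its expectation at $g$ differs from $\tau(cA_{sr})$ by $\prec V^{-1}$, because $\zeta$ lacks at most $2^d$ modes.

In both cases, (12) and (9) show that $A_{sr}$ is nearly centered.

Let $J^s=\partial g^s/\partial\xi$. For $s\in\mathsf M$, let $Q_s$ be the partial Jacobian of $\Psi_s$ in its explicit argument $\xi$, viewed as a map into fields. The chain rule in (11) gives

$$J^s=\sum A_{s_0s_1}A_{s_1s_2}\cdots A_{s_{j-1}s_j}\,Q_{s_j}. \tag{13}$$

The sum runs over chains $s=s_0>\dots>s_j$ of alternating types with $s_j\in\mathsf M$, and $j=0$ is allowed when $s\in\mathsf M$.

A subscript $\lambda$ will denote evaluation at $\xi^\lambda$. The run on $\xi^\lambda$ is part of an enlarged program, and its letters are nearly centered as well. Each product $Q_sQ_{r,\lambda}^\top$ is a mode operator.

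Let $s,r\le t$ have the same type. By (13), every term of $J^s(J^r_\lambda)^\top$ is an alternating product that begins and ends with that type. All its letters are nearly centered except the one formed from the two matrices $Q$. Lemma 4 gives, for every letter $H$ of the other type,

$$\tau\big((H-\mathbb EH)J^s(J_\lambda^r)^\top\big)\prec V^{-1/2}. \tag{14}$$

**Step 4: interpolation.** Let $F$ have level $t$. Below, $s$ and $r$ range over the indices of its field arguments, which all have one type. Put

$$g_\theta=\sqrt\theta\,g+\sqrt{1-\theta}\,\Gamma,\qquad v^r=V\,\nabla_rF(g_\theta),$$

where $\nabla_r$ is the gradient in the $r$-th field argument. Let $H_{rs}$ be the partial Jacobian of $v^r$ in the $s$-th field argument. Let $Q'_r$ be its partial Jacobian in the explicit argument $\xi$.

For a site functional, the chain rule computes $v^r$ by site steps. So $H_{rs}$ has type $\mathsf S$ and $Q'_r=0$. For a mode functional, phase invariance makes $v^r$ a mode step, so $H_{rs}$ has type $\mathsf M$. In either case the type of $H_{rs}$ is opposite to that of $s$ and $r$.

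We have

$$\frac d{d\theta}\mathbb EF(g_\theta)=\frac1{2V}\sum_r\mathbb E\Big[\Big(\frac{g^r}{\sqrt\theta}-\frac{\Gamma^r}{\sqrt{1-\theta}}\Big)\cdot v^r\Big].$$

Here $(\mathbb Eg^r)\cdot v^r=0$. Indeed, either $\mathbb Eg^r=0$, or $\mathbb Eg^r$ is a constant field and $v^r$ has no zero mode. Apply the covariance identity of Proposition 1 in $\xi$ to the first term, conditionally on $\Gamma$ and $\zeta$. Apply Gaussian integration by parts to the second. The derivative becomes

$$\frac12\sum_{r,s}\int_0^1\tau\Big(H_{rs}\big[J^s(J^r_\lambda)^\top-\mathcal K^{sr}\big]\Big)d\lambda+\frac1{2\sqrt\theta}\sum_r\int_0^1\tau\big(Q_r'(J_\lambda^r)^\top\big)d\lambda . \tag{15}$$

The last sum occurs only when $r\in\mathsf S$. By (13), each term of $Q'_r(J^r_\lambda)^\top$ is then a mode operator followed by an alternating product of nearly centered letters that begins with type $\mathsf S$. Split the mode operator into a filter and a centered letter. Lemma 3 shows that both traces are $\prec V^{-1/2}$.

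In the first sum, (14) lets us replace $H_{rs}$ by the bounded filter $c_{rs}=\mathbb EH_{rs}$, with error $\prec V^{-1/2}$. By Proposition 1,

$$\int_0^1\mathbb E\big[J^s(J^r_\lambda)^\top\big]d\lambda=\operatorname{Cov}(g^s,g^r).$$

Either $g^s$ has mean zero or $c_{rs}$ annihilates constant fields. The remaining term for the pair $(r,s)$ is therefore one half of

$$V^{-1}\mathbb E\big[g^r\cdot c_{rs}g^s\big]-\tau(c_{rs}\mathcal K^{sr}). \tag{16}$$

By (11), $V^{-1}g^r\cdot c_{rs}g^s$ is a functional of level $t-1$, of the class opposite to that of $F$. By the definition of $\mathcal K$ in (6) and (7), its expectation at $\Gamma$ is exactly $\tau(c_{rs}\mathcal K^{sr})$. The induction hypothesis shows that (16) is $\prec V^{-1/2}$.

Thus (15) is $\prec\theta^{-1/2}V^{-1/2}$, uniformly in $\theta\in(0,1)$. Integrating over $\theta$ proves (12) at level $t$. ∎

## D Proofs for Theorem 2

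In either picture, innovations of opposite types are uncorrelated. This follows from Gaussian integration by parts, since the mean Jacobians have been subtracted. Innovations of the same type have the same cross-spectra in both pictures. By (5), for $f\in\mathbb F$,

$$\mathbb E\big[\tilde X^t(f)\overline{\tilde X^s(f)}\big]=\mathbb E\big[\hat X^t(f)\overline{\hat X^s(f)}\big]. \tag{17}$$

Order the program layer by layer. Compute both $\mathfrak S^{(l)}$ and its perturbation $\dot{\mathfrak S}^{(l)}=\sigma'(\mathcal Z^{(l)})\dot{\mathcal Z}^{(l)}$ before applying $\mathcal R^{(l+1)}$.

In the spectral picture, $R^{(l+1)}(f)$ is centered and independent of all variables from preceding layers. Its mode steps therefore have zero couplings. Their innovations are uncorrelated with those of preceding layers and across channels. By (17), their cross-spectra are $C_R$ times the channel averages of the cross-spectra of the fields being multiplied.

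In the spatial picture, each Fourier multiplication thus produces Gaussian fields independent of the preceding layers. By induction, $\dot{\mathcal Z}$ is centered and independent of $\mathcal Z$: if this holds through layer $l$, then $\mathfrak S^{(l)}$ and $\dot{\mathfrak S}^{(l)}$ are uncorrelated, so it holds through layer $l+1$.

Let $\kappa(a)$ and $\dot\kappa(a)$ be the covariance functions of $\mathcal Z_j^{(l)}$ and $\dot{\mathcal Z}_j^{(l)}$. By the Hermite expansion, those of $\mathfrak S_j^{(l)}$ and $\dot{\mathfrak S}_j^{(l)}$ are

$$\sum_{k\ge1}\frac{(h^{(l)}_{j,k})^2}{k!}\kappa(a)^k\qquad\text{and}\qquad\dot\kappa(a)\sum_{k\ge0}\frac{(h^{(l)}_{j,k+1})^2}{k!}\kappa(a)^k .$$

Take Fourier transforms and add the contribution of the independent residual branch. ∎

## E Proofs for Theorem 3

Append a fresh sample and its forward pass to the program. By Theorem 1, $|w_k-\bar w|\prec V^{-1/2}$. At each point of the segment from $\bar w$ to $w_k$, the gradient of the test loss in $w$ consists of constant fields of a program. It is uniformly $\prec1$ by Lemma 1. We may therefore use $\bar w$ in the test pass, at a cost $\prec V^{-1/2}$. The test site steps then involve only test fields.

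We claim that all couplings from training steps to test steps vanish, and that in both pictures the test Gaussians are independent of the training variables. We induct over the test steps.

At a site step, $X^t$ depends only on test Gaussian fields. Its couplings to training steps vanish. Its innovation is independent of the training fields, so the corresponding cross-spectra in (6) vanish too.

At a mode step, $\tilde X^t(f)$ is linear in the test noise and the test Gaussians, with coefficients that are polynomials in $R_k(f)$. The test variables are centered and independent of the training variables. Hence the derivative with respect to any training Gaussian has mean zero, and $\tilde G^t(f)$ is uncorrelated with every training innovation. This proves the claim.

The remaining couplings and covariances of the test pass depend on training only through the laws $\nu_f$. Step by step, they coincide with those of a forward pass with weights $(\bar w,R^{\rm ind})$. That pass is also a program, since $\nu_f$ is the law of a tame function of Gaussians, which we may place in $\xi'_f$. The two test losses thus have the same effective value. Apply Theorem 1 to both programs and average over the fresh sample. Jensen's inequality preserves the $L^p$ bounds.

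For the spliced network, put both training runs in one program. They use independent noise and neither reads the other's fields. By induction their mutual couplings and covariances vanish, so each has effective weight law $\nu_f$. The spliced weights have the same law at every $f$, and the preceding argument applies unchanged. ∎

## F Proofs for Theorem 4

By Theorem 1, it suffices to find $c>0$ such that

$$|\bar O_{N'}-\bar O_N|=O(N^{-c})\qquad\text{for }N\le N'\le2N. \tag{18}$$

Summing over dyadic scales then gives the limit and a polynomial rate.

Call a sequence $h_N$ of functions on the frequency grids *regular* if $\max|h_N|\prec1$ and the following holds. For each $\delta>0$ there are $c>0$ and trigonometric polynomials $p_N$ of degree $O(N^\delta)$, with $\sup|p_N|\prec1$, such that

$$\|h_{N'}-p_N\|_1=O(N^{-c})\qquad\text{for }N\le N'\le2N,$$

the norm being taken on the grid of size $N'$. If $h_N$ is conjugate symmetric, we may symmetrize $p_N$. Profiles are regular, by Fejér approximation. So is $\mathbf 1_{\mathbb F}$, which differs from the indicator of a box on a fraction $O(1/N)$ of the grid.

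Regularity is preserved by any fixed map $\Theta$ of finitely many arguments that satisfies

$$|\Theta(v)-\Theta(v')|\le C(1+|v|+|v'|)^C|v-v'|^{1/2}.$$

Indeed, $\|\Theta(h_{N'})-\Theta(p_N)\|_1\prec N^{-c/2}$. By Bernstein's inequality, $\Theta(p_N)$ has $\frac12$-Hölder constant $\prec N^{\delta/2}$. Its Fejér mean of degree $N^{2\delta}$ therefore approximates it uniformly with error $\prec N^{-\delta/2}$. This applies to products and to fixed tame functions. It also applies to the square root of a covariance matrix, extended to all matrices through the positive part of the Hermitian part.

We show by induction that all $b_{ts}$ and $\mathcal K^{ts}$ are regular.

At a mode step, their values on $\mathbb F$ are fixed tame functions of $\mu(f)$, the earlier couplings, and the square root of the earlier covariance matrix. They are regular by the closure property.

At a site step, realize the Gaussian fields as $\mathcal K^{1/2}$ applied to independent white noises with independent sites. The proof of Lemma 1 applies equally to these noises. The spatial picture is then built from fixed tame functions and from filters with regular symbols whose values at zero do not depend on $N$.

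Fix a small $\delta$. On the grid of size $N'$, successively replace each filter operation $X\mapsto mX$ by

$$X\mapsto p_N(X-\mathbb EX)+m(0)\,\mathbb EX ,$$

where $p_N$ approximates the symbol of $m$. Call the resulting fields $X_{\rm loc}$.

Each value of $X_{\rm loc}$ depends only on the noise within distance $O(N^\delta)$, through a rule independent of $N'$. For large $N$, the means of these fields therefore do not depend on $N'$. Their cross-spectra, and the symbols of their mean Jacobians with respect to the Gaussian fields, are trigonometric polynomials of degree $O(N^\delta)$ that do not depend on $N'$. These polynomials are $\prec1$ on the grid by Lemma 1 and Proposition 1. By Bernstein's inequality, they are $\prec1$ on the whole torus.

It remains to bound the replacement error. Put $V'=(N')^d$. All Fourier coefficients of $X_{\rm loc}-\mathbb EX_{\rm loc}$ are uniformly $\prec1$, so

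$$(V')^{-1/2}\big|(m-p_N)(X_{\rm loc}-\mathbb EX_{\rm loc})\big|\prec\|m-p_N\|_1^{1/2}.$$

By Lemma 1, every later operation has Lipschitz constant $\prec1$ between the exact and the local fields. Hence $(V')^{-1/2}|X-X_{\rm loc}|\prec N^{-c}$ for some $c>0$. The same bound holds for the fields that appear as site operators in the Jacobians.

By Cauchy–Schwarz, the cross-spectra differ by $\prec N^{-c}$ in $\|\cdot\|_1$. The Jacobians are sums of products whose factors have norm $\prec1$ and differ by $\prec N^{-c}$ in normalized Hilbert–Schmidt norm. Their means therefore differ by $\prec N^{-c}$ in $\|\cdot\|_1$. Setting symbols to zero at the self-conjugate frequencies costs $\prec V^{-1}$. This completes the induction.

For an observable of the first form in (4), the comparison with $\mathbb EX_{\rm loc}(0)$ gives (18). For the second form, the function $f\mapsto\mathbf 1_{\mathbb F}(f)\,\mathbb E o_f$ is regular. The grid average of a trigonometric polynomial of degree less than $N$ equals its integral, so (18) holds in this case too. ∎
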